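# Weighted Prime Implicates Have No Polynomial-Time Equivalence Test under Weak ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The prime implicate form (PI) of a Boolean function is canonical, so two PI formulas can be checked for logical equivalence by comparing their clauses. Pote and Meel asked whether equivalence stays tractable when the formulas carry literal weights and define distributions. We show that it does not, assuming Weak ETH, the hypothesis that 3-SAT has no $2^{n^{1-\gamma}}$-time algorithm for any $\gamma>0$.

Our main result turns an $n$-variable 3-CNF $F$, in time $2^{O(n^{2/3})}$, into a PI formula whose models all have the same number of ones exactly when $F$ is unsatisfiable. Under Weak ETH, equivalence on inputs of size $N$ therefore cannot be tested in time $2^{O(\log^\alpha N)}$ for any $\alpha<3/2$. This holds even when both distributions use the same formula, one with all weights $1/2$ and the other with all weights $2/3$. A second reduction excludes every $\alpha<2$, under the same hypothesis, for a PI formula tested against a d-DNNF. Together with consequences of known results on closeness, this fills every open entry in the classification of Pote and Meel.

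## 1 Introduction

Knowledge compilation pays once to put a Boolean function into a form on which later queries are cheap. Adding literal weights to the compiled form gives a probabilistic circuit (PC), which describes a distribution on the models of the function. A basic query on two PCs is whether their distributions are equal or, failing that, close.

Pote and Meel [1] gave a closeness test for PCs that admit approximate counting and sampling. They then classified both queries for each pair of classes among NNF, PI, DNNF, SDNNF and d-DNNF. Nine entries were left open. Seven concern closeness, and these follow from known results (Section 5). The other two concern equivalence: PI against PI, and PI against d-DNNF.

The first is the more puzzling. The hardness proofs in [1] start from satisfiability or validity, and both are trivial for PI. A PI formula reveals at a glance whether any partial assignment extends to a model. It can also be conditioned, projected and compared with another PI formula in polynomial time [2]. So the supports of two weighted PI formulas are easy to compare, and only the weights remain. This leads to the question: *given all the prime implicates of a function, can one efficiently decide whether two weightings of it define the same distribution?*

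We answer no, assuming Weak ETH. Our reduction, $\mathsf{Ruler}$, builds a PI formula whose models have either $h$ or $h+1$ ones. Models with $h+1$ ones always exist. Models with $h$ ones correspond to the solutions of a given 3-CNF. The difficulty is to arrange this with few prime implicates, and to list all of them without solving the 3-CNF. The construction also shows that, under the same hypothesis, the affine hull of the models of a PI formula cannot be computed in polynomial time.

A second and simpler reduction handles PI against d-DNNF. Both reductions are unconditional, but they take subexponential rather than polynomial time. The resulting lower bounds therefore need Weak ETH, whereas those in [1] assume that the polynomial hierarchy does not collapse. We do not prove coNP-hardness.

Section 2 fixes notation and reviews earlier work. Section 3 presents $\mathsf{Ruler}$ and its analysis, and Section 4 treats PI against d-DNNF. Section 5 completes the classification, and Section 6 lists open problems. Two routine arguments are in Appendix A.

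## 2 Background

Clauses are non-tautological sets of literals. A clause is an *implicate* of a function if every model satisfies it. It is *prime* if no proper subset is an implicate. A CNF is in PI if it consists of exactly the prime implicates of its function. A monotone CNF is in PI once subsumed clauses are deleted.

A DNNF is a circuit in negation normal form in which the children of each $\wedge$-gate share no variables. It is a d-DNNF if the children of each $\vee$-gate are pairwise inconsistent. It is structured (an SDNNF) if its $\wedge$-gates split variables according to one fixed binary tree.

*Weak ETH* states that for every $\gamma>0$, no algorithm decides 3-SAT on $n$ variables in time $O(2^{n^{1-\gamma}})$. We do not assume the Exponential Time Hypothesis itself; see [4] for the status of both. Our lower bounds extend to randomized tests if Weak ETH is assumed for bounded-error algorithms.

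All input 3-CNFs have distinct nonempty clauses, each on at most three distinct variables.

### 2.1 Probability distributions

A weight function $\mathtt w$ gives each variable $x$ a rational $\mathtt w(x)\in(0,1)$. The weight of an assignment is the product of $\mathtt w(x)$ over its true variables and $1-\mathtt w(x)$ over its false ones. For satisfiable $\varphi$, the distribution $P(\varphi,\mathtt w)$ picks a model with probability proportional to its weight. We write $P(\varphi,\theta)$ when every variable has weight $\theta$.

An *equivalence test* decides whether two such distributions are equal. A *closeness test* distinguishes total variation distance $d_{TV}\le\varepsilon$ from $d_{TV}\ge\eta$. Throughout, $N$ is the size of the input to a test.

### 2.2 Related work

**Testing circuits.** Darwiche and Huang [3] gave a randomized equivalence test for two d-DNNFs, which [1] adapts to weights. For decision-DNNFs, de Colnet and Marquis [7] check in polynomial time whether a list of prime implicants is complete. Bhattacharyya et al. [11] approximate $d_{TV}$ multiplicatively for structured circuits on a common tree. Hardness of testing with a constant gap is known for graphical models [12]. None of these results decides the two equivalence entries.

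**Solutions of equal weight.** It is coNP-complete to decide whether all maximal independent sets of a graph have the same size [8, 9]. The input there is the graph, whereas our input already contains every prime implicate of the solution set. Asking whether a linear equation holds on all solutions is also the degree-one ideal membership problem. Mastrolilli [10] studied that problem for fixed Boolean constraint languages, a setting that does not capture PI.

**Borrowed tools.** Section 3 uses the classical ruler sequence and the order encoding of integers. Section 4 uses fingerprints modulo primes, as in [13].

## 3 $\mathsf{Ruler}$: a reduction to equivalence testing of PI formulas

The reduction lets each variable of a 3-CNF $F$ escape to an intermediate position between false and true, where it falsifies no clause. This makes partial assignments easy to extend. However many variables escape, the number of ones must rise by exactly one. We achieve this by making the escaped variables agree on a *color*, which names one of them as the leader. Only the leader contributes an extra one. The colors are laid out so that every failure to agree has a short explanation.

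**Preprocessing.** Let $t$ be the cube root of the number of variables, rounded up, and pad $F$ to $t^3$ variables. Make three copies of every variable. Let the $i$th literal of each clause use copy $i$, and add binary clauses that make the copies equal. Set
$$r=3t,\qquad b=t^2,\qquad n=rb .$$
Number the variables $0,\dots,n-1$, copy by copy, and cut them into $r$ *groups* of $b$ consecutive indices. Satisfiability is unchanged, and the number of variables has grown by a constant factor. *No clause now has two variables in the same group.*

**Colors.** The colors are the elements of $\mathbb Z_{2n}$. The *owner* of color $c$ is the index $c\bmod n$, so index $j$ owns $j$ and $j+n$. Cut the colors into $2r$ *segments*
$$S_s=\{sb,\dots,sb+b-1\},\qquad s\in\mathbb Z_{2r}.$$
The owners of a segment form a group. For a color $a$ and $1\le k\le r+1$, put
$$A(a,k)=\{a+1,\dots,a+n-1\}\cap S_{\lfloor a/b\rfloor+k-1}.$$
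These sets cut $a+1,\dots,a+n-1$ into consecutive pieces, in order. The first or last piece may be empty.

**Positions.** Let $\ell=2^{r+3}$. Each index has a position in $\{0,\dots,\ell\}$. The *ends* $0$ and $\ell$ stand for false and true. Let $\nu(p)$ be the exponent of $2$ in $p$. Position $p$ of index $j$ has the label
$$
\Lambda_j(p)=\begin{cases}
\emptyset & p\in\{0,\ell/2,\ell\},\\
\{j,j+n\} & p\text{ odd},\\
A(j,\nu(p)) & p\text{ even},\ 0<p<\ell/2,\\
A(j+n,\nu(p)) & p\text{ even},\ \ell/2<p<\ell.
\end{cases}
$$
In each open half, $\nu$ takes exactly the values $0,\dots,r+1$. Hence the distinct nonempty labels of $j$ partition the colors.

A *configuration* is a vector $(p_0,\dots,p_{n-1})$ of positions. It *falsifies* a clause if every variable of the clause is at the end that makes its literal false.

**Definition 1.** A configuration is *legal* if it falsifies no clause of $F$ and one of the following holds.

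1. Every index is at an end.
2. For some color $c$, the owner of $c$ is not at an end, and $c\in\Lambda_j(p_j)$ for every index $j$ that is not at an end.

In the second case we say that the configuration *has color* $c$.

**Encoding.** We use Boolean variables $x_{j,q}$ for $0\le j<n$ and $1\le q\le\ell$. For odd $q$, the variable $x_{j,q}$ means $p_j\ge q$. For even $q$, it means $p_j<q$. In both cases we write $[p_j\ge q]$ and $[p_j<q]$ for its two literals. An assignment encodes a configuration exactly when it satisfies the *order clauses*
$$[p_j\ge q]\vee[p_j<q'],\qquad q<q'.$$
Let $f$ be the function whose models encode the legal configurations.

**Boxes.** A *box* is a product $B=\prod_j I_j$ of nonempty intervals $I_j=[l_j,u_j]$ of positions. It is *dead* if it contains no legal configuration. Its clause is
$$C(B)=\bigvee_{j:\,l_j>0}[p_j<l_j]\ \vee\bigvee_{j:\,u_j<\ell}[p_j\ge u_j+1].$$
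This clause is an implicate of $f$ exactly when $B$ is dead.

A box is a *candidate* if there are a set $X$ of at most $12r$ indices and a set $Y$ of $2b$ cyclically consecutive indices such that:

- for $j\in Y\setminus X$, the interval $I_j$ is $\{0\}$, $\{\ell\}$ or $[0,\ell]$;
- for $j\notin X\cup Y$, the interval $I_j$ is $[0,\ell]$.

> **Algorithm 1: $\mathsf{Ruler}(F)$**
> 1. Preprocess $F$.
> 2. $\Gamma\gets$ the set of order clauses.
> 3. **for** each candidate box $B$ **do**
> 4. &emsp; **if** $B$ is dead (tested by Lemma 3) **then** add $C(B)$ to $\Gamma$.
> 5. **Return** the inclusion-minimal clauses of $\Gamma$.

**Theorem 1.** *On a 3-CNF $F$ with $n$ variables, $\mathsf{Ruler}$ runs in time $2^{O(n^{2/3})}$ and returns a PI formula $\varphi$. There is an integer $h$ such that:*

- **A.** *Every model of $\varphi$ has $h$ or $h+1$ ones, and some model has $h+1$ ones.*
- **B.** *Some model has $h$ ones if and only if $F$ is satisfiable.*

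**Corollary 1.** *Assume Weak ETH and let $1\le\alpha<3/2$. No algorithm decides in time $2^{O(\log^\alpha N)}$ whether $P(\varphi,1/2)=P(\varphi,2/3)$ for a given satisfiable PI formula $\varphi$.*

*Proof.* The first distribution is uniform on the models. The second gives a model with $k$ ones probability proportional to $2^k$. They agree exactly when all models have the same number of ones. For $\varphi=\mathsf{Ruler}(F)$, this happens exactly when $F$ is unsatisfiable. The algorithm would thus decide 3-SAT in time $2^{O(n^{2\alpha/3})}$. ∎

### 3.1 Proving the correctness of $\mathsf{Ruler}$

We first count ones. The rest of the section shows that the candidates account for all prime implicates.

**Lemma 1.** *Statements A and B hold for the models of $f$, with $h=n\ell/2$.*

*Proof.* Position $p$ contributes $\lceil p/2\rceil$ ones at odd $q$ and $\ell/2-\lfloor p/2\rfloor$ ones at even $q$. So an encoding has $h$ ones plus the number of indices at odd positions.

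Legal configurations of the first kind have no odd position. They correspond to the satisfying assignments of $F$.

Now consider a legal configuration of color $c$. A label of $j$ that contains $c$ belongs to an odd position exactly when $j$ owns $c$. So exactly one index is at an odd position. Such configurations exist: put every index at a position whose label contains $c$. ∎

For an interval $I$, let $K_j(I)=\bigcup_{p\in I}\Lambda_j(p)$. The next lemma collects everything we need about the labels.

**Lemma 2.** *Let $I$ be an interval of positions and $j$ an index.*

1. *If $|I|\ge2$, then $j,j+n\in K_j(I)$. If $I$ contains both ends, then $K_j(I)=\mathbb Z_{2n}$.*
2. *For each segment $S$, the set $K_j(I)\cap S$ is a possibly empty interval of $S$. It is $\emptyset$ or $S$ unless $j$ owns a color of $S$.*
3. *Suppose $c\in K_j(I)$, $c-1\notin K_j(I)$, and $j$ does not own $c$. Then $I$ contains no end, and*
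$$K_j(I)\subseteq\{j,j+n\}\cup\{c-n+1,\dots,c+b-1\}.$$

*Proof.* (1) One of any two adjacent positions is odd, and the labels of $j$ cover all colors.

(2) If $j$ owns no color of $S$, then $S$ is itself a label of $j$. Otherwise let $a\in S$ be the owned color. Then $S$ consists of $A(a+n,r+1)$, $\{a\}$ and $A(a,1)$, in that order, and $K_j(I)\cap S$ is a union of these parts. If it meets both outer parts, then $|I|\ge2$, so it also contains $a$.

(3) Choose $p\in I$ with $c\in\Lambda_j(p)=A(a,k)$, where $a\in\{j,j+n\}$ and $k=\nu(p)\ge1$. The color $c-1$ either equals $a$ or lies in $A(a,k')$ for some $1\le k'<k$. In the first case set $k'=0$.

The positions $p\pm2^{k'}$ lie in the same open half as $p$ and have $\nu$-value $k'$. Their labels contain $c-1$, so $I$ lies strictly between them. In particular, $I$ contains no end.

Every position of $I$ other than $p$ then has $\nu$-value below $k'$. Hence
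$$K_j(I)\subseteq\{j,j+n\}\cup A(a,1)\cup\dots\cup A(a,k).$$
The union of the sets $A(a,\cdot)$ here starts fewer than $n$ steps before $c$ and ends in the segment of $c$. ∎

Next we describe the legal configurations in a box $B=\prod_jI_j$. A *demand* of $B$ is a set of indices of one of two kinds:

- a singleton $\{j\}$ such that $I_j$ contains no end;
- the set of variables of a clause of $F$, provided that for each such variable $j$, the interval $I_j$ contains the end that falsifies its literal but not the other end.

In any legal configuration in $B$, each demand has a member that is not at an end. Define
$$K(D)=\bigcup_{j\in D}K_j(I_j),\qquad G(B)=\bigcap_{D\text{ a demand of }B}K(D).$$
If there are no demands, then $G(B)=\mathbb Z_{2n}$.

**Lemma 3.** *Let $B$ be a box.*

1. *Let $i$ own $c$. Then $B$ contains a legal configuration of color $c$ if and only if $c\in G(B)$ and $c\in K_i(I_i)$.*
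2. *If $|B|\ge2$ and $B$ is not dead, then $B$ contains a legal configuration that has a color.*

*Consequently, whether $B$ is dead can be decided in time polynomial in $n$ and $\ell$.*

*Proof.* (1) In a legal configuration of color $c$, the owner and a member of each demand are away from the ends. Their labels contain $c$, which proves necessity.

For sufficiency, put each $j$ with $c\in K_j(I_j)$ at a position of $I_j$ whose label contains $c$. Such a position is not an end, and these indices include $i$.

For any other $j$, the singleton $\{j\}$ is not a demand, because $c\in G(B)$. So $I_j$ contains an end, and by Lemma 2(1) it contains only one. Put $j$ at that end. A falsified clause would now give a demand $D$ with $c\notin K(D)$, which is impossible.

(2) Suppose a legal configuration in $B$ has every index at an end. Choose $j$ with $|I_j|\ge2$ and move it to the adjacent position. That position is odd, so the new configuration is legal and has color $j$.

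To decide whether $B$ is dead, apply Definition 1 if $|B|=1$. Otherwise check (1) for all $2n$ colors. ∎

The following lemma is the heart of the proof, and the reason each index owns two colors. It says that the demands of a dead box exclude almost every color.

**Lemma 4.** *If $B$ is dead, then $G(B)$ is contained in $2b$ consecutive colors.*

*Proof.* Write $G=G(B)$ and assume $G\neq\emptyset$. By Lemma 3(1),
$$c\in G\text{ and }i\text{ owns }c\quad\Longrightarrow\quad c\notin K_i(I_i).\tag{1}$$

First we show that $G\neq\mathbb Z_{2n}$. Otherwise, (1) and Lemma 2(1) make every $I_j$ a single position. That position must be an end, since otherwise $G$ would lie in a single label. No clause is falsified, since it would give a demand with $K(D)=\emptyset$. So the one configuration in $B$ is legal, a contradiction.

Call $c$ a *start* if $c\in G$ and $c-1\notin G$. Starts exist, since $G$ is neither empty nor everything.

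Let $c$ be a start. Some demand $D$ has $c-1\notin K(D)$, and $c\in K(D)$. So some index $j$ has $c\in K_j(I_j)$ and $c-1\notin K_j(I_j)$. By (1), $j$ does not own $c$.

Lemma 2(3) now shows that $\{j\}$ is a demand, so $G\subseteq K_j(I_j)$. By (1) again, $G$ contains neither $j$ nor $j+n$. Therefore
$$G\subseteq\{c-n+1,\dots,c+b-1\}\qquad\text{for every start }c.\tag{2}$$

Fix a start $c$. The arc in (2) has fewer than $2n$ colors, so the first element of $G$ along it is also a start. Write this element as $c-d$, with $0\le d\le n-1$.

Apply (2) to the start $c-d$. Since $c\in G$, we get $d\equiv d'\pmod{2n}$ for some $d'$ with $-(n-1)\le d'\le b-1$. As $|d-d'|<2n$, this forces $d=d'\le b-1$. Hence $G\subseteq\{c-b+1,\dots,c+b-1\}$. ∎

**Lemma 5.** *For every box $B$, the set $G(B)$ is the intersection of $K(D)$ over at most $4r$ demands $D$.*

*Proof.* Fix a segment $S$. The members of a demand lie in different groups, so at most one of them owns a color of $S$. By Lemma 2(2), that member contributes an interval to $K(D)\cap S$, and each other member contributes $\emptyset$ or $S$. So $K(D)\cap S$ is an interval of $S$.

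The intersection of finitely many intervals equals the intersection of at most two of them. Thus at most two demands determine $G(B)\cap S$. Take these demands for all $2r$ segments. ∎

**Lemma 6.** *For every dead box $B$, there is a dead candidate $B'$ with $C(B')\subseteq C(B)$.*

*Proof.* Let $X$ be the union of the demands chosen in Lemma 5, so $|X|\le12r$. Let $Y_0$ be the set of owners of the colors in $G(B)$. By Lemma 4, $Y_0$ lies within $2b$ cyclically consecutive indices. Form $B'$ by keeping $I_j$ for $j\in X\cup Y_0$ and replacing every other interval by $[0,\ell]$. Then $C(B')\subseteq C(B)$.

Let $i\in Y_0$ own $c\in G(B)$. By (1), $c\notin K_i(I_i)$. So $|I_i|=1$ by Lemma 2(1), and $\{i\}$ is not a demand. Hence $I_i$ is a single end. This shows that $B'$ is a candidate.

The chosen demands are still demands of $B'$, with the same sets $K(D)$. So $G(B')\subseteq G(B)$. The owners of these colors have kept their intervals. By (1) and Lemma 3(1), no legal configuration in $B'$ has a color.

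If $|B'|\ge2$, then $B'$ is dead by Lemma 3(2). If $|B'|=1$, then $B'=B$. ∎

**Proof of Theorem 1.** Every clause of $\Gamma$ is an implicate of $f$. We show that every implicate $C$ contains a clause of $\Gamma$.

If $C$ contains $[p_j\ge q]$ and $[p_j<q']$ with $q<q'$, then it contains an order clause. Otherwise, define
$$l_j=\max\{q:[p_j<q]\in C\},\qquad u_j=\min\{q:[p_j\ge q]\in C\}-1,$$
with $l_j=0$ or $u_j=\ell$ when the corresponding set is empty. Since $C$ is not a tautology, $l_j\le u_j$.

Every configuration in $B=\prod_j[l_j,u_j]$ falsifies $C$, so $B$ is dead. Lemma 6 gives a dead candidate $B'$ with
$$C(B')\subseteq C(B)\subseteq C,$$
and $C(B')\in\Gamma$.

It follows that the minimal clauses of $\Gamma$ are exactly the prime implicates of $f$. Lemma 1 then gives A and B.

The number of candidates is at most
$$\bigl(1+n(\ell+1)^2\bigr)^{12r}\cdot n\cdot3^{2b}=2^{O(r^2+r\log n+b)}=2^{O(n^{2/3})}.$$
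Each is tested in time polynomial in $n$ and $\ell=2^{O(n^{1/3})}$. There are at most $n\ell^2$ order clauses, and deleting subsumed clauses takes time polynomial in the size of $\Gamma$. ∎

**Both polarities are needed.** If $\varphi$ is monotone, the all-ones assignment is a model. It remains a model after flipping any one variable that is not a unit clause. So two weightings give the same distribution exactly when they agree on those variables, which is easy to check.

## 4 Testing a PI formula against a d-DNNF

When the two circuits come from different classes, even their supports are hard to compare.

**Theorem 2.** *From a 3-CNF $F$ with $n$ variables, one can construct in time $2^{O(\sqrt{n\log n})}$ a monotone PI formula $\varphi$ and a structured d-DNNF $\psi$, both satisfiable, such that $\varphi\equiv\psi$ if and only if $F$ is unsatisfiable.*

*Proof.* Let $F$ have $m=O(n^3)$ clauses. In this proof, put $r=\lceil\sqrt{n/\log n}\,\rceil$ and $b=\lceil n/r\rceil$. After padding, split the variables into $r$ blocks of size $b$. Identify an assignment to a block with an integer $0\le v<2^b$.

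Introduce a variable $y_{i,v}$ for each block $i$ and each such $v$. An assignment to these variables gives *lists* $L_i=\{v:y_{i,v}=1\}$. Let $\pi_e$ be the $e$th prime. Call the $e$th clause of $F$ *violated* if, for every $i$:

- all members of $L_i$ are congruent modulo $\pi_e$;
- no member of $L_i$ satisfies a literal of that clause in block $i$.

*The PI formula.* Let $\varphi$ say that all lists are nonempty and no clause is violated. It is a monotone CNF. It has the clause $\bigvee_vy_{i,v}$ for each $i$. For each $e$ and each tuple of residues $(\rho_1,\dots,\rho_r)$ modulo $\pi_e$, it also has the clause
$$\bigvee\{y_{i,v}:\ v\not\equiv\rho_i\!\!\pmod{\pi_e},\text{ or }v\text{ satisfies a literal of clause }e\text{ in block }i\}.$$
There are at most $r+m\pi_m^r=2^{O(r\log n)}$ clauses, each of length at most $r2^b$. Deleting the subsumed ones puts $\varphi$ in PI.

*The d-DNNF.* Let $\psi$ say that $\varphi$ holds and some list has at least two members. Partition its models by the triple $(i,u,v)$, where $L_i$ is the first such list and $u<v$ are its two smallest members.

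Fix a triple. Clause $e$ can be violated only if $\pi_e$ divides $v-u$. Since $0<v-u<2^b$, fewer than $b$ clauses qualify.

An ordered binary decision diagram (OBDD) can now read the lists one after another, each in increasing order. It stores the least member of the current list, and the set of qualifying clauses that are still violated by everything read so far. It also checks the triple and that no list is empty. It accepts if these checks pass and the final set is empty. Its width is $2^{O(b)}$.

There are at most $r4^b$ triples. Their OBDDs use the same variable order and have disjoint sets of models. Their disjunction is therefore a structured d-DNNF of size $2^{O(b)}\,\mathrm{poly}(n)$.

*Correctness.* The all-ones assignment satisfies both circuits. They differ exactly on the models of $\varphi$ whose lists are all singletons. These are the satisfying assignments of $F$. The total time is $2^{O(b+r\log n)}=2^{O(\sqrt{n\log n})}$. ∎

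Uniform distributions are equal exactly when their supports are equal. This gives the following.

**Corollary 2.** *Assume Weak ETH and let $1\le\alpha<2$. No equivalence test for a PI formula against a d-DNNF runs in time $2^{O(\log^\alpha N)}$. This holds even for monotone PI formulas, structured d-DNNFs and uniform weights.*

## 5 Completing the characterization

Table 1 lists the pairs of classes for which [1, Table 3] has an open entry. The closeness column is included for completeness and uses no new technique.

| Pair of classes | Equivalence | Closeness |
|---|---|---|
| PI, PI | **Not polynomial under Weak ETH** (Corollary 1) | **NP-hard** |
| PI, d-DNNF | **Not polynomial under Weak ETH** (Corollary 2) | **NP-hard** |
| PI, SDNNF or DNNF | Hard [1] | **NP-hard** |
| DNNF, any of d-DNNF, SDNNF, DNNF | Hard [1] | **Randomized polynomial time** |

*Table 1: The nine open entries of [1] are in bold.*

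### 5.1 Upper bounds

The test of [1] runs in randomized polynomial time whenever both circuits admit polynomial-time approximate weighted counting and sampling. Meel and de Colnet [5] have since given a fully polynomial randomized approximation scheme for counting the models of any DNNF. Standard reductions then supply weighted counting and sampling (Appendix A.1). This gives the last row of the table.

### 5.2 Hardness

The remaining entries follow from the familiar hardness of approximate inference on independent sets; see Roth [6]. A term, that is, a conjunction of literals, belongs to all five classes, so one statement covers them all.

**Proposition 1.** *Fix $0<\varepsilon<\eta<1$. It is NP-hard to distinguish $d_{TV}\le\varepsilon$ from $d_{TV}\ge\eta$ for a weighted PI formula and a term.*

The proof is in Appendix A.2.

## 6 Conclusion and future work

A PI formula can answer every question about extending a partial assignment and still conceal whether one linear equation holds on all its models. Under Weak ETH, this rules out a polynomial-time equivalence test for weighted PI formulas. Under the same hypothesis, there is no such test for PI against d-DNNF. So the polynomial-time equivalence tests in [1] cannot be extended to any further pair in its table.

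The exact complexity of the two problems remains open. We prove neither coNP-hardness nor a quasi-polynomial upper bound, and we do not know whether the exponents $3/2$ and $2$ are optimal. It would also be interesting to know whether Corollary 1 holds for PI formulas of bounded clause width.

## A Proofs omitted from Section 5

### A.1 Weighted counting and sampling for DNNFs

We remove the weights as in [14]. First smooth the DNNF, so that the children of each $\vee$-gate mention the same variables and the root mentions all of them.

For each variable $x$ with $\mathtt w(x)=u/v$, introduce $\lceil\log_2v\rceil$ fresh bits encoding an integer $Z_x$. Replace each leaf $x$ by $x\wedge(Z_x<u)$, and each leaf $\neg x$ by $\neg x\wedge(Z_x<v-u)$. The comparisons have small OBDDs, so the result is a DNNF of polynomial size.

Each original model now has a number of extensions equal to its weight times the product of all the denominators $v$. So [5] approximates the weighted count. DNNFs are closed under conditioning, so the reduction from sampling to counting in [15] gives an almost uniform sampler for the new circuit. Discarding the fresh bits gives the weighted sampler.

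### A.2 Proof of Proposition 1

Let $H$ be a graph on $n$ vertices, and let $1\le k\le n$. Add a vertex $u$ adjacent to all others. Let $\varphi$ have the clause $\neg x\vee\neg y$ for each edge $xy$ of the new graph. All its literals are negative and no clause subsumes another, so $\varphi$ is in PI.

Put $\lambda=2^{4n}$. Choose the weights so that the odds $\mathtt w/(1-\mathtt w)$ equal $\lambda$ on the vertices of $H$, and equal $U=\lambda^k2^{-2n}$ on $u$. These weights have polynomially many bits.

Let $\psi$ be the term that sets $u$ to true and all other variables to false. Its single model is the only model of $\varphi$ with $u$ true. The distance between the two distributions is therefore
$$\frac{Z}{Z+U},\qquad\text{where }Z=\sum_{I\text{ independent in }H}\lambda^{|I|}.$$

If $H$ has no independent set of size $k$, then $Z\le2^n\lambda^{k-1}$, and the distance is at most $2^{-n}$. Otherwise $Z\ge\lambda^k$, and the distance is at least $1-2^{-2n}$. For all sufficiently large $n$, a closeness test thus decides Independent Set. ∎
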